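\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|_{\diamond}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Unified Gradient Tracking over Digraphs:\\ Sharp Rates beyond the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
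In this work, we revisit the unified gradient tracking (UGT) framework of Li and Su, which minimizes a strongly convex average of smooth, possibly nonconvex local functions over a digraph. With condition number $\kappa$ and spectral gap $\delta$, their guarantee needs at least order $\kappa/\delta^2$ iterations per digit of accuracy. We prove that both variants of UGT, suitably tuned, need only $O(\min\{\kappa^2\tau,\kappa\sqrt{\tau/\delta}\})$, where $\tau\le1/\delta$ is bounded by a norm of the pseudoinverse of the Laplacian. On the directed cycle with $n$ agents, the dependence on $n$ drops from $n^4$ to $n$, which is below the order $n^2$ needed by plain consensus. A lower bound shows that the rate and the step-size have the best worst-case order available to UGT, and that gradient tracking without the modified term of UGT cannot attain them.
\end{abstract}

\section{Introduction}
Consider $n\ge2$ agents that cooperate over a strongly connected digraph to solve
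\begin{equation}\tag{P1}\label{P1}
\min_{x\in\mathbb{R}^m}\ F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is private to agent $i$ and $l$-smooth, and $F$ is $\mu$-strongly convex. Let $\kappa=l/\mu$. Li and Su \cite{lisu} proposed UGT for \eqref{P1}. It adds to gradient tracking \cite{nedic,qu} a modified term with a parameter $\beta\ge0$, and it contains EXTRA \cite{extra}, NIDS \cite{nids} and Exact diffusion \cite{ed} at $\beta=1$. Their convergence theorems need neither symmetric weights nor convex $f_i$. However, the explicit conditions of these theorems restrict both $\beta$ and the normalized step-size $\alpha l$ to order $(1-\sigma)^2$ on poorly connected graphs, where $\sigma$ is the second largest singular value of the weight matrix.

Sharper analyses exist for symmetric weights \cite{xu,koloskova}, including the exact worst-case rates of DIGing and Aug-DGM for strongly convex $f_i$ \cite{tian}. For asymmetric weights, the closest recent work is that of Alghunaim, Cai and Sayed \cite{acs}, who study $\beta=0$ with strongly convex $f_i$. Their general step-size has order $(1-\sigma)^2/l$. For diagonalizable weights they refine it through a gain that depends on the location of the eigenvalues, and their bound on this gain has order $n^3$ on the directed cycle. Outside UGT, the accelerated method of \cite{kovalev} needs order $\sqrt\kappa/(1-\sigma)$ rounds per digit for strongly convex $f_i$, which is optimal over time-varying networks. All these guarantees for asymmetric weights pay at least one full inverse power of the spectral gap.

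On a digraph, the spectral gap can be a poor measure of how fast information travels. A message circles the directed cycle in $n$ steps, while $1/(1-\sigma)$ has order $n^2$. Chatterjee \cite{chatterjee} showed that time averages of a nonreversible Markov chain are governed by the smallest nonzero singular value of its Laplacian, and hitting times play a similar role for methods that pass a single iterate along a random walk \cite{even}. This raises the question of whether UGT, which has no inner loop, momentum or time averaging, can converge on this shorter time scale.

The contributions of this work are the following.
\begin{enumerate}
\item Under the assumptions on $F$ and $f_i$ made in \cite{lisu}, for every $\beta>0$ and every irreducible doubly stochastic matrix, we give a tuning with which both variants of UGT converge at the rate $1-\Omega(1/T)$, where
\begin{equation}\label{T}
T=\min\left\{\kappa^2\tau,\ \kappa\sqrt{\tau/\delta}\right\}.
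\end{equation}
Here $\delta\ge1-\sigma$ and $\tau\le1/\delta$ are defined in \eqref{dt}. The first bound holds however small the spectral gap is.
\item We prove that \eqref{T} is sharp for $\kappa\ge2$, all large $\tau$ and the whole possible range of $\delta$. No choice of the step-size, of $\beta$, or of the laziness of the two weight matrices improves its worst-case order. The obstruction is a non-decaying rotating wave sustained by nonquadratic local functions.
\item We prove that with $\beta=0$, or with $\beta$ in the range of \cite{lisu}, order $\kappa/\delta$ iterations per digit are necessary in the worst case. The modified term therefore gives an unbounded speed-up. A speed-up from this term was observed only numerically in \cite{lisu}.
\end{enumerate}

\textit{Notations:} $\one$ is the all-ones vector, $J=J_n=\one\one^\top/n$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $A$, $A^\dagger$ is its Moore--Penrose inverse and $\nm{A}$ is the largest of its absolute row and column sums. An $n\times n$ matrix $A$ acts on $\x=[x_1^\top,\dots,x_n^\top]^\top$ as $A\otimes I_m$. We write $\x_\perp=(I-J)\x$, $f(\x)=\sum_if_i(x_i)$ and $\x^*=\one\otimes x^*$, where $x^*$ solves \eqref{P1}.

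\section{Unified Gradient Tracking}
\begin{table}[h]
\renewcommand\arraystretch{1.5}
\caption{Order of the iterations or rounds per digit of accuracy guaranteed with asymmetric doubly stochastic weights.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Result & Local functions & General digraph & Directed cycle\\ \hline
UGT \cite[Thm.~1]{lisu}, explicit range, at best & smooth & $\kappa(1-\sigma)^{-2}+\kappa^{3/2}(1-\sigma)^{-1}$ & $\kappa n^4+\kappa^{3/2}n^2$\\ \hline
Gradient tracking \cite[Thm.~1]{acs} & smooth, strongly convex & $\kappa(1-\sigma)^{-2}$ & $\kappa n^4$\\ \hline
ADOM+ \cite{kovalev} (accelerated) & smooth, strongly convex & $\sqrt\kappa\,(1-\sigma)^{-1}$ & $\sqrt\kappa\,n^2$\\ \hline
UGT, this work & smooth & $\min\{\kappa^2\tau,\kappa\sqrt{\tau/\delta}\}$ & $\min\{\kappa^2n,\kappa n^{3/2}\}$\\ \hline
\end{tabular}
\end{table}

We recall the two variants introduced in \cite{lisu}. Both start from an arbitrary $\x^0$ and $\g^0=\alpha\nabla f(\x^0)$. CTA-UGT is
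\begin{align*}
\x^{k+1}&=W_1\x^k-\g^k,\\
\g^{k+1}&=W_2\g^k+\beta(I-W_2)W_1\x^k+\alpha(\nabla f(\x^{k+1})-\nabla f(\x^k)),
\end{align*}
and ATC-UGT is
\begin{align*}
\x^{k+1}&=W_1(\x^k-\g^k),\\
\g^{k+1}&=W_2\g^k+\beta(I-W_2)\x^k+\alpha(\nabla f(\x^{k+1})-\nabla f(\x^k)).
\end{align*}
Given a weight matrix $W$ of the digraph, let $L=I-W$. We consider the weights
\begin{equation}\label{family}
W_1=I-b_1L,\qquad W_2=I-b_2L,\qquad b_1,b_2\in(0,1].
\end{equation}
DIGing, ATC tracking, EXTRA, NIDS and Exact diffusion all have this form.

The two variants can be treated together. Define
\[
B=b_1+b_2,\qquad R(s)=\beta b_2s+(1-\beta)b_1b_2s^2,
\]
and let $Z(s)=1$ for CTA-UGT and $Z(s)=1-b_1s$ for ATC-UGT. We abbreviate $Z(L)$ to $Z$. In both cases $Z\g^k=W_1\x^k-\x^{k+1}$ and
\[
Z\g^{k+1}=W_2Z\g^k+\beta(I-W_2)W_1\x^k+\alpha Z(\nabla f(\x^{k+1})-\nabla f(\x^k)).
\]
Hence the iterates are determined by $\x^1=W_1\x^0-\alpha Z\nabla f(\x^0)$ and
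\begin{equation}\label{rec}
\x^{k+2}-2\x^{k+1}+\x^k+BL(\x^{k+1}-\x^k)+R(L)\x^k+\alpha Z(\nabla f(\x^{k+1})-\nabla f(\x^k))=0.
\end{equation}
If $W$ is doubly stochastic, multiplying by $J$ and summing over $k$ gives
\begin{equation}\label{mean}
J\x^{k+1}=J\x^k-\alpha J\nabla f(\x^k).
\end{equation}

\begin{remark}
The following informal picture motivates the analysis. On a digraph, a disagreement may survive for $1/\delta$ iterations but travel through the network in only about $\tau$ iterations. It then meets all the local functions, so it is damped by the curvature of $F$, even if some $f_i$ are concave. We make this precise by adding the solution of a Poisson equation to the Lyapunov function. Such correctors are classical in stochastic approximation with Markovian noise \cite{bmp}. Here they are applied to a deterministic method whose iterates are averaged rather than sampled.
\end{remark}

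\begin{remark}
The product $\beta b_2$ acts as an integral gain, and we keep it small through $b_2$ rather than $\beta$. Proportional--integral methods with tuned gains were studied on balanced digraphs, for strongly convex $f_i$, in \cite{kia,svl}.
\end{remark}

\section{Convergence Analysis}
We work under two assumptions.

\begin{assumption}\label{A1}
$W$ is nonnegative, irreducible and doubly stochastic.
\end{assumption}

\begin{assumption}\label{A2}
Each $\nabla f_i$ is $l$-Lipschitz, and $F$ is $\mu$-strongly convex.
\end{assumption}

The network enters through
\begin{equation}\label{dt}
\delta=\min_{x\perp\one,\ \|x\|=1}\ip{x}{Lx}>0,\qquad
\tau=\min\left\{\nm{L^\dagger},\ \frac1\delta\right\}.
\end{equation}
Clearly $\delta\ge1-\sigma$ for $\sigma=\|W-J\|$. Lemma~\ref{net} shows that $1/(2\tau^2)\le\delta\le1/\tau$, and that $1/\tau$ is within a factor $O(\log n)$ of the smallest nonzero singular value of $L$.

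\begin{theorem}\label{upper}
For every $\beta>0$ there are constants $\eps\in(0,1)$ and $C$, depending only on $\beta$, with the following property. Let Assumptions \ref{A1} and \ref{A2} hold, and choose $W_1=(I+W)/2$, $W_2=I-bL$ and $\alpha>0$ with
\begin{equation}\label{cond}
\eps^{-1}\alpha^2l^2\tau\le b\le\eps(\delta+\alpha\mu).
\end{equation}
Then CTA-UGT and ATC-UGT both satisfy, for all $k\ge0$,
\[
\|\x^k-\x^*\|^2\le\frac{C}{\alpha\mu}\big(1-\eps\min\{\alpha\mu,b\}\big)^k\Big(\|\x^0-\x^*\|^2+l^{-2}\|\nabla f(\x^*)\|^2\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $T$ be given by \eqref{T}. With $\alpha=\eps^2/(\mu T)$ and $b=\eps(\delta+\alpha\mu)$ in Theorem~\ref{upper}, the squared error is $O\big(T(1-\eps^4/T)^k\big)$. This remains true if $\delta$ is replaced throughout by a positive lower bound and $\tau$ by an upper bound.
\end{corollary}

The next theorem shows that the restriction which \eqref{cond} places on $\alpha$ is necessary for the entire family \eqref{family}.

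\begin{theorem}\label{lower}
Let $\kappa\ge2$, $\tau_0\ge100$ and $1/(2\tau_0^2)\le\delta_0\le1/\tau_0$. Fix a variant of UGT and any $\alpha>0$, $\beta\ge0$ and $b_1,b_2\in(0,1]$. Suppose that $\x^k\to\x^*$ from every $\x^0$, for every instance with $m=2$, $\delta\ge\delta_0$ and $\tau\le\tau_0$ that satisfies Assumptions \ref{A1} and \ref{A2}. Then, for an absolute constant $C$,
\begin{align}
\alpha^2l^2\tau_0&\le C(\delta_0+\alpha\mu),\label{nec1}\\
\alpha l&\le C(\delta_0+\beta/b_1).\label{nec2}
\end{align}
In particular, the worst-case rate is no better than $1-C/T_0$, where $T_0$ is \eqref{T} evaluated at $(\delta_0,\tau_0)$.
\end{theorem}

\begin{remark}
The condition on $\beta$ in \cite{lisu} is $\beta<\frac{(1-\sigma_1)(1-\sigma_2)}{\sigma_1(1+\sigma_2)}$, where $\sigma_i=\|W_i-J\|$. On the network \eqref{hard} used in our proof, $1-\sigma_i=O(b_i\delta_0)$ and $\sigma_i\ge1/2$, so it implies $\beta=O(b_1\delta_0)$. For such $\beta$, including $\beta=0$, \eqref{nec2} limits the rate to $1-O(\delta_0/\kappa)$. When $\delta_0=\tau_0^{-2}$, these tunings need order $\kappa\tau_0^2$ iterations per digit, against $\min\{\kappa^2\tau_0,\kappa\tau_0^{3/2}\}$ in Corollary~\ref{cor}.
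\end{remark}

\begin{remark}
Theorem~\ref{upper} applies to every digraph and every objective allowed in \cite{lisu}, but it prescribes $W_1$ and $W_2$ from a single matrix $W$. Its constants are not optimized. Theorem~\ref{lower} is a worst-case statement about the family \eqref{family}. It does not cover methods with momentum, inner loops or routing, nor the smaller class of problems with convex $f_i$.
\end{remark}

All proofs are given in the appendix.

\section{Examples}
We evaluate the bounds analytically on the two families of digraphs used in the experiments of \cite{lisu}. Let $\Pi$ be the cyclic shift of order $n$. Direct multiplication verifies that
\begin{equation}\label{cyc}
(I-\Pi)^\dagger=\sum_{j=0}^{n-1}\frac{n-1-2j}{2n}\,\Pi^j,\qquad\text{so}\qquad\nm{(I-\Pi)^\dagger}\le\frac n2.
\end{equation}
For the directed cycle $W=(I+\Pi)/2$, this gives $\tau\le n$, while $\delta=\sin^2(\pi/n)$ and $\sigma=\cos(\pi/n)$. The last column of Table~\ref{tab} follows. For $\kappa=o(n)$, the new bound is also of smaller order than the accelerated bound $\sqrt\kappa\,n^2$.

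For the directed exponential graph with fixed $e$, take $W=\frac1{e+1}\big(I+\sum_{j<e}\Pi^{2^j}\big)$. Then $L$ is normal, with eigenvalues $\frac1{e+1}\sum_{j<e}(1-\exp(\ii2^j\phi))$ for $\phi\in\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$. Their real parts are at least $(1-\cos\phi)/(e+1)$. For $|\phi|\le\pi/2^e$, their imaginary parts have modulus at least $|\sin\phi|/(e+1)$. Hence $\|L^\dagger\|=O(n)$, and Lemma~\ref{net} gives $T=O(\kappa^2n\log n)$, although $\delta=\Theta(n^{-2})$.

For symmetric $W$ we have $\tau=1/\delta$, so the gain over the spectral gap is specific to digraphs.

\section{Conclusion}
We have determined, up to constants, the largest step-size and the best worst-case linear rate of UGT with the weights \eqref{family}, when the local functions are smooth and their average is strongly convex. The answer depends on the time scale $\tau$ as well as on the spectral gap. With the modified term, UGT can solve \eqref{P1} on a digraph faster than the weight matrix reaches consensus.

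\appendix
We begin with two lemmas. Throughout, $a=\alpha l$. Under Assumption~\ref{A1}, $LL^\dagger=L^\dagger L=I-J$. Moreover, $(I+tL)^{-1}$ is doubly stochastic for $t>0$, since it is a convex combination of powers of $W$.

\begin{lemma}\label{net}
Under Assumption~\ref{A1}, $\|Lx\|^2$ and $\|L^\top x\|^2$ are at most $2\ip{x}{Lx}$, and
\[
\tfrac12\le(2\delta)^{-1/2}\le\|L^\dagger\|\le\tau\le3(\log_2n+2)\|L^\dagger\|.
\]
\end{lemma}

\textit{Proof.} The first claim restates $\|Wx\|\le\|x\|$ and $\|W^\top x\|\le\|x\|$. Applying it to the minimizer in \eqref{dt} gives $\|L^\dagger\|\ge(2\delta)^{-1/2}$, and $\delta\le\|L\|\le2$. Next, $\|L^\dagger\|\le\nm{L^\dagger}$ by Schur's test, and $\|L^\dagger\|\le1/\delta$ because $\|Lx\|\ge\delta\|x\|$ for $x\perp\one$.

Finally, let $t=3\|L^\dagger\|$ and $Q=(I+tL)^{-1}$. For $x\perp\one$ we have $\|(I+tL)x\|\ge2\|x\|$, so $\nm{Q^k-J}\le\min\{2,2^{-k}\sqrt n\}$. The identity $I-Q=tLQ$ gives $L^\dagger=t\sum_{k\ge1}(Q^k-J)$, and summing the bounds proves the last inequality. \hfill$\blacksquare$

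The second lemma replaces the curvature of the $f_i$ by that of $F$, up to a telescoping term.

\begin{lemma}\label{corr}
Let Assumptions \ref{A1} and \ref{A2} hold, $B\in[\frac12,\frac34]$ and $a\tau\le\frac18$. Put $\widehat W=I-BL$ and $S(\bu)=\|\bu\|^2-\|\widehat W\bu\|^2$. There is a function $\Phi(\bu,\p)$ of $\bu\in\mathbb R^{nm}$ and $\p=\one\otimes p$ such that $|\Phi(\bu,\p)|\le\frac14\|\bu\|^2$ and
\begin{align}
|\Phi(\bu',\p')-\Phi(\bu,\p)|&\le4a\tau\big[(\|\bu\|+\|\bu'\|)\|\bu'-\bu\|+\|\bu\|\|\p'-\p\|\big],\label{c1}\\
\Phi(\widehat W\bu,\p)-\Phi(\bu,\p)&\le\alpha\ip{\bu}{\nabla f(\p+\bu)-\nabla f(\p)}+\frac{S(\bu)}4-\Big(\frac{\alpha\mu}2-4a^2\tau-2a\tau\delta\Big)\|\bu\|^2.\label{c2}
\end{align}
\end{lemma}

\textit{Proof.} If $\tau=1/\delta$, take $\Phi=0$. Then \eqref{c2} holds because the first term on its right is at least $-a\|\bu\|^2$, and $\alpha\mu\le a=a\tau\delta$.

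Otherwise $\tau=\nm{L^\dagger}$. Let $r=8a\tau\in(0,1]$ and define, for $u\in\mathbb R^m$,
\begin{align*}
\chi_j(u)&=\frac\alpha r\int_{1-r}^1\ip{\nabla f_j(p+tu)-\nabla f_j(p)}{u}\,dt\\
&=\frac\alpha r\big[f_j(p+u)-f_j(p+(1-r)u)\big]-\alpha\ip{\nabla f_j(p)}{u}.
\end{align*}
The first expression shows that $|\chi_j(u)|\le a\|u\|^2$, that replacing $p$ by $p'$ changes $\chi_j(u)$ by at most $2a\|u\|\|p'-p\|$, and that
\begin{equation}\label{chi}
\chi_j(u)\le\alpha\ip{\nabla f_j(p+u)-\nabla f_j(p)}{u}+\frac{ar}2\|u\|^2,\qquad
\bar\chi(u):=\frac1n\sum_j\chi_j(u)\ge\frac{\alpha\mu}2\|u\|^2.
\end{equation}
The second shows that $\nabla\chi_j$ is $(2a/r)$-Lipschitz and that $\|\nabla\chi_j(u)\|\le2a\|u\|$.

Let $G=(BL)^\dagger$, $\Phi_i=-\sum_jG_{ji}\chi_j$ and $\Phi(\bu,\p)=\sum_i\Phi_i(u_i)$. Since $\sum_j|G_{ji}|\le2\tau$, we obtain $|\Phi|\le2a\tau\|\bu\|^2\le\frac14\|\bu\|^2$ and, by the Cauchy--Schwarz inequality, \eqref{c1}. Also, $\nabla\Phi_i$ is $\frac12$-Lipschitz, so
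\[
\Phi_i\big((\widehat W\bu)_i\big)\le\sum_j\widehat W_{ij}\Phi_i(u_j)+\frac14\sum_j\widehat W_{ij}\big\|u_j-(\widehat W\bu)_i\big\|^2.
\]
As $\widehat W$ is doubly stochastic, the last term sums over $i$ to $S(\bu)/4$. From $G\,BL=I-J$ we get the Poisson equation $\sum_i\widehat W_{ij}\Phi_i=\Phi_j+\chi_j-\bar\chi$. Therefore
\[
\Phi(\widehat W\bu,\p)-\Phi(\bu,\p)\le\sum_j\big(\chi_j(u_j)-\bar\chi(u_j)\big)+\frac{S(\bu)}4,
\]
and \eqref{chi} gives \eqref{c2}. \hfill$\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{upper}.} In this proof, the positive constants $c$, $C$ and those hidden in $\lesssim$ depend only on $\beta$, and not on $\eps$, which is taken sufficiently small.

Let $\lambda=\delta+\alpha\mu$. By \eqref{cond}, $(a\tau)^2\le\eps^2\lambda\tau\le\eps^2(1+a\tau)$. Together with $\tau\ge\frac12$, this yields
\begin{equation}\label{small}
a^2\tau\le\eps b,\quad b\le\eps\lambda,\quad a\tau\le2\eps,\quad a\le4\eps,\quad a^2\le2\eps b,\quad\lambda\le3,\quad\lambda\tau\le2,\quad b\tau\le2\eps.
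\end{equation}
Thus Lemma~\ref{corr} applies with $B=\frac12+b$. Let $G=(BL)^\dagger$ and $M=B^{-1}\big(\beta I+\frac{1-\beta}2L\big)$. Then $R(L)=b\,BLM$, $\|G\|\le2\tau$, $\|Z\|\le1$ and $\|M\|\lesssim1$. Since $0\le\ip x{Lx}\le2\|x\|^2$, we have $\ip x{Mx}\ge\min\{1,\beta\}\|x\|^2$, and so $\|I-bM\|\le1-cb$.

\emph{Step 1: change of variables.} We compare UGT with a centralized gradient descent that is weakly attracted to the average iterate:
\[
\p^0=J\x^0,\qquad\p^{k+1}=\p^k-\bd^k+\tfrac\lambda3J(\x^k-\p^k),\qquad\bd^k=\alpha J\nabla f(\p^k).
\]
From now on we omit the index $k$ and write $+$ for $k+1$. Define
\[
\y=\alpha(\nabla f(\x)-\nabla f(\p)),\qquad\z=G(\x-\x^+-Z\y)-\x_\perp,\qquad\bu=\x+\z-\p.
\]
Then $J\z=0$ and $\x_\perp=\bu_\perp-\z$. By \eqref{mean}, $J(\x-\x^+-Z\y)=\bd$, so $\x^+=\x-BL\bu-Z\y-\bd$. Multiplying \eqref{rec} by $G$ gives the first identity below, and the second follows from the formulas for $\x^+$ and $\p^+$:
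\begin{align}
\z^+&=\z+bM(\bu_\perp-\z)+\be,&\be&=\alpha GZ(\nabla f(\p^+)-\nabla f(\p)),\label{zeq}\\
\bu^+&=\widehat W\bu-\tfrac\lambda3J\bu+\q,&\q&=-Z\y+\z^+-\z.\label{ueq}
\end{align}
Write $X=\|\bu\|$, $Y=\|\z\|$ and $D=\|\bd\|$. Using $\lambda\tau\le2$ for the last bound, we have
\begin{equation}\label{sizes}
\begin{gathered}
\|\p^+-\p\|\le D+\lambda X,\qquad\|\y\|\le a(X+Y),\qquad\|\be\|\le2a\tau(D+\lambda X),\\
\|\z^+-\z\|\lesssim b(X+Y)+a\tau(D+\lambda X),\qquad\|\q\|\lesssim(a+b)(X+Y)+a\tau D.
\end{gathered}
\end{equation}

\emph{Step 2: the variable $\bu$.} Let $U=\frac12X^2+\Phi(\bu,\p)\in[\frac14X^2,\frac34X^2]$ and
\[
E=\eps\lambda X^2+bY^2+aXY+a\tau XD+(a\tau D)^2.
\]
By \eqref{small} and \eqref{sizes},
\begin{equation}\label{err}
a^2(X+Y)^2+a\lambda X(X+Y)+X\|\z^+-\z\|+\|\q\|^2+a\tau X(\lambda X+D+\|\q\|)\lesssim E.
\end{equation}
Lemma~\ref{net} gives
\[
S:=S(\bu)=2B\ip\bu{L\bu}-B^2\|L\bu\|^2\ge\tfrac38\ip\bu{L\bu}\ge\tfrac38\delta\|\bu_\perp\|^2,
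\]
and hence also $\|L\bu\|+\|L^\top\bu\|\lesssim\sqrt S$. The vector $\bu^\circ=\widehat W\bu-\frac\lambda3J\bu$ therefore satisfies
\[
\|\bu^\circ\|^2\le X^2-S-\tfrac\lambda3\|J\bu\|^2,\qquad\|Z^\top\bu^\circ-\bu\|\lesssim\sqrt S+\lambda X.
\]
By Young's inequality and \eqref{err}, $\ip{\bu^\circ}{\q}\le-\ip\bu\y+S/8+CE$. Since $\bu^+=\bu^\circ+\q$,
\begin{equation}\label{quad}
\tfrac12\|\bu^+\|^2-\tfrac12X^2\le-\tfrac38S-\tfrac\lambda6\|J\bu\|^2-\ip\bu\y+CE.
\end{equation}
Next, $\|\bu^+\|\le X+\|\q\|$ and $\|\bu^+-\widehat W\bu\|\le\lambda X+\|\q\|$, so \eqref{c1} and \eqref{err} give $\Phi(\bu^+,\p^+)-\Phi(\widehat W\bu,\p)\le CE$. Because $\p+\bu=\x+\z$, the first term on the right of \eqref{c2} is at most $\ip\bu\y+aXY$. Also $4a^2\tau+2a\tau\delta\lesssim\eps\lambda$. Thus
\[
\Phi(\bu^+,\p^+)-\Phi(\bu,\p)\le\ip\bu\y+\tfrac14S-\tfrac{\alpha\mu}2X^2+CE.
\]
Adding \eqref{quad} cancels $\ip\bu\y$ and leaves $U^+-U\le-\frac3{64}\lambda X^2+CE$. Applying Young's inequality to $aXY$ and $a\tau XD$, and using $(a\tau)^2\lesssim\eps$, we obtain
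\begin{equation}\label{U}
U^+-U\le-\frac\lambda{32}X^2+C\Lambda Y^2+C\eps\frac{D^2}\lambda,\qquad\Lambda:=b+\frac{a^2}\lambda.
\end{equation}

\emph{Step 3: the variable $\z$.} Let $\varrho=b\tau+a\tau\lambda/b$. By \eqref{small}, $b\varrho^2\le8\eps^2b+4\eps\lambda$ and $a\varrho\le2\eps b+\eps\lambda$, so
\begin{equation}\label{rho}
\Lambda\varrho^2\lesssim\eps\lambda.
\end{equation}
To remove the input $bM\bu_\perp$ from \eqref{zeq}, put $\tilde\z=\z+bMG\bu$ and $\tilde Y=\|\tilde\z\|$. Then $\|\tilde\z-\z\|\lesssim b\tau X$, and \eqref{rho} gives
\begin{equation}\label{YY}
\Lambda Y^2\lesssim\Lambda\tilde Y^2+\eps\lambda X^2.
\end{equation}
By \eqref{ueq}, $G\bu^+=G\bu-\bu_\perp+G\q$. Hence
\[
\tilde\z^+=(I-bM)\tilde\z+bM(\tilde\z-\z)+\be+bMG\q.
\]
We bound the last three terms by \eqref{sizes} and $Y\le\tilde Y+Cb\tau X$. The resulting coefficient of $\tilde Y$ is $Cb\tau(a+b)\lesssim\eps b$, which the contraction absorbs. So $\tilde Y^+\le(1-cb)\tilde Y+Cb\varrho(X+D/\lambda)$, with a smaller $c$. Convexity of the square and \eqref{rho} now give
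\begin{equation}\label{Y}
\frac\Lambda b\big((\tilde Y^+)^2-\tilde Y^2\big)\le-c\Lambda\tilde Y^2+C\eps\Big(\lambda X^2+\frac{D^2}\lambda\Big).
\end{equation}

\emph{Step 4: the Lyapunov function.} Let $\Psi=\alpha(f(\p)-f(\x^*))$. Strong convexity of $F$ gives $D^2\ge2\alpha\mu\Psi$ and $\Psi\ge\frac{\alpha\mu}2\|\p-\x^*\|^2$. Smoothness and $a\le1$ give
\begin{equation}\label{Psi}
\Psi^+-\Psi\le\ip\bd{\p^+-\p}+\tfrac12\|\p^+-\p\|^2\le-\tfrac12D^2+\tfrac1{18}\lambda^2X^2.
\end{equation}
Define
\[
V=U+K\frac\Lambda b\tilde Y^2+\frac\Psi{4\lambda}.
\]
We first choose $K\ge1$ large, depending only on $\beta$, and then $\eps$ small. Since $\frac1{72}<\frac1{32}$, inequalities \eqref{U}, \eqref{YY}, \eqref{Y} and \eqref{Psi} give
\[
V^+-V\le-c\big(\lambda X^2+\Lambda\tilde Y^2+D^2/\lambda\big)\le-\eps\min\{\alpha\mu,b\}\,V.
\]
From $\x-\x^*=\bu-\z+\p-\x^*$ we get $\|\x-\x^*\|^2\lesssim\lambda V/(\alpha\mu)$. Finally,
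\[
\z^0=G\big(\tfrac12L\x^0+\alpha Z\nabla f(\p^0)\big)-\x^0_\perp,\qquad\text{so}\qquad\|\z^0\|\lesssim\|\x^0-\x^*\|+l^{-1}\|\nabla f(\x^*)\|.
\]
As $\Lambda/b\lesssim1/\lambda$ and $\Psi^0\le\frac a2\|\x^0-\x^*\|^2$, it follows that $\lambda V^0\lesssim\|\x^0-\x^*\|^2+l^{-2}\|\nabla f(\x^*)\|^2$. This proves the theorem. \hfill$\blacksquare$

\medskip
\textit{Proof of Corollary~\ref{cor}.} We have $\alpha^2l^2\tau=\eps^4\kappa^2\tau/T^2$. This equals $\eps^2\alpha\mu$ if $T=\kappa^2\tau$, and $\eps^4\delta$ otherwise. So \eqref{cond} holds, and $\eps\min\{\alpha\mu,b\}\ge\eps^4/T$. Condition \eqref{cond} is preserved when $\delta$ increases or $\tau$ decreases. \hfill$\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{lower}.} All constants in this proof are absolute. We identify $\mathbb R^2$ with $\mathbb C$ and set
\[
\lambda=\delta_0+\alpha\mu,\qquad N=\lfloor\tau_0/5\rfloor\ge20,\qquad\gamma=\tfrac14\sin\tfrac{2\pi}N,\qquad\delta'=\delta_0+\tfrac14\big(1-\cos\tfrac{2\pi}N\big).
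\]
Then $5/\tau_0\le1/N\le\gamma\le10/\tau_0$, $\delta'\le\gamma/2$, and $\gamma^2+\delta'\lesssim\delta_0$.

\emph{Step 1: a test for convergence.} Both networks below have $\|L\|<1$, so $Z$ is invertible. Let $w\in\mathbb C$ and $\xi\in\mathbb C^n$ be nonzero, with $J\xi=0$, and put $\x^k=(1+w)^k\xi$. Suppose that $\alpha\nabla f(\x^k)=H\x^k$ for all $k$, where $H$ is real and diagonal, and that
\begin{equation}\label{mode}
\big(w^2I+BwL+R(L)+wZH\big)\xi=0.
\end{equation}
Then $\x^k$ solves \eqref{rec}. Multiplying \eqref{mode} by $J$ gives $JH\xi=0$. Hence the entries of $(\alpha Z)^{-1}(W_1\x^0-\x^1)-\nabla f(\x^0)$ sum to zero. Add to each $f_i$ the linear function whose gradient is the $i$th entry. This preserves $F$, smoothness and \eqref{rec}, and it makes $\x^k$ the trajectory of UGT from $\x^0$. The hypothesis of the theorem therefore forces $|1+w|<1$, and in particular $\re w<0$.

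\emph{Step 2: quadratic instances.} First take $n=8$ and $L=\gamma(I-J)$, for which $\delta=\gamma\ge\delta_0$ and $\tau\le1/\gamma\le\tau_0$. Let $f_1=f_2=-\frac l2|x|^2$ and $f_i=\frac l2|x|^2$ for $i\ge3$. Then $F$ is $\frac l2$-strongly convex, and $\frac l2\ge\mu$. For $\xi=(1,-1,0,\dots,0)^\top$, \eqref{mode} reads $w^2+(B\gamma-aZ(\gamma))w+R(\gamma)=0$. Since $R(\gamma)>0$, both roots are nonzero, so their sum is negative by Step~1. Thus
\begin{equation}\label{aB}
a\le2B\gamma.
\end{equation}

In the rest of the proof the network consists of two coupled directed cycles:
\begin{equation}\label{hard}
L=L_c\otimes I_2+\gamma I_N\otimes(I_2-J_2)+\delta_0(I-J_{2N}),\qquad L_c=\tfrac14(I_N-\Pi),
\end{equation}
where $\Pi$ now has order $N$. The matrix $W=I-L$ is positive and doubly stochastic, and $\delta\ge\delta_0$. Moreover,
\[
L^\dagger=\big[\big(I-\delta_0(L_c+\delta_0I)^{-1}\big)L_c^\dagger\big]\otimes J_2+\big(L_c+(\delta_0+\gamma)I\big)^{-1}\otimes(I_2-J_2),
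\]
so \eqref{cyc} gives $\tau\le4N+1/\gamma\le\tau_0$. Let $\varphi\in\mathbb C^N$ have entries of modulus one and satisfy $\Pi\varphi=\exp(-2\pi\ii/N)\varphi$. Then $\varphi\otimes(1,1)^\top$ and $\varphi\otimes(1,-1)^\top$ are eigenvectors of $L$, with eigenvalues
\[
s_0=\delta'+\ii\gamma,\qquad s_1=s_0+\gamma.
\]
Put $\eta=\beta b_2$ and $\nu=\eta(1-2b_1\delta')+2b_1b_2\delta'$, so that $\nu>0$ and $\nu\ge\eta/2$. From $R(s)=\eta s+(b_1b_2-\eta b_1)s^2$ we obtain
\[
\im R(s_0)=\gamma\nu,\qquad\re R(s_0)\le2\gamma\nu-\tfrac12b_1b_2\gamma^2.
\]
Let every $f_i$ equal $\frac h{2\alpha}|x|^2$, where $h\in\{\alpha\mu,a\}$, and let $A=Bs_0+hZ(s_0)$. By \eqref{aB},
\[
h/2\le\re A\le B\delta'+h\le3B\gamma,\qquad\im A\le B\gamma.
\]
By Step~1, the roots of $w^2+Aw+R(s_0)$ have the form $-p_j-\ii q_j$ with $p_1,p_2>0$. The number
\[
\theta=\frac{\gamma\nu}{\re A}=\frac{p_1q_2+p_2q_1}{p_1+p_2}>0
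\]
lies between $q_1$ and $q_2$, so $(\theta-q_1)(\theta-q_2)\le0$. Since $q_1+q_2=\im A$ and $q_1q_2\ge-\re R(s_0)$, we get
\[
\theta^2+\tfrac12b_1b_2\gamma^2\le B\gamma\theta+2\theta\re A\le7B\gamma\theta.
\]
Hence $\theta\le7B\gamma$ and $b_1b_2\gamma\le14B\theta$. Using the first bound with $h=\alpha\mu$ and the second with $h=a$, we find
\begin{equation}\label{par}
\nu\lesssim B\lambda,\qquad b_1b_2a\le28B\nu.
\end{equation}
As $\nu\le\beta b_2+2b_1b_2\delta'$ and $B\le2$, the second inequality proves \eqref{nec2}.

\emph{Step 3: a rotating wave.} Let $\eps$ now denote a small absolute constant. Since $\gamma\le10/\tau_0$, \eqref{nec1} follows once we rule out
\begin{equation}\label{contra}
\lambda\le\eps^2a^2/\gamma.
\end{equation}
Assume \eqref{contra}. By \eqref{aB}, $\lambda\le4\eps^2a$ and $\lambda\le4\eps^2B^2\gamma$. Since $\gamma^2\lesssim\lambda$, also $\gamma\lesssim\eps^2$. Then \eqref{par} gives $\eta\lesssim\eps^2B^2\gamma$ and $b_1b_2\lesssim\eps^2B^2$, so
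\[
|R(s_0)|+|R(s_1)|\lesssim\eps^2B^2\gamma^2,\qquad|\im R(s_0)|\lesssim B\gamma\lambda.
\]
For $\omega\in[B\gamma/2,2B\gamma]$, let $w=\exp(-\ii\omega)-1$ and
\[
\Gamma_j=\frac{w+Bs_j+R(s_j)/w}{Z(s_j)}=-\ii\omega+Bs_j+O(\eps^2B\gamma),\qquad j=0,1.
\]
We have $\re w=O(\gamma^2)$, $1/w=-\frac12+\frac\ii2\cot\frac\omega2$ and $1/Z(s_0)=1+O(\gamma)$. These give the finer estimate $|\re\Gamma_0|\lesssim\lambda$.

Set $u_0=2\eps a/(B\gamma)$. Then $u_0\le4\eps$ by \eqref{aB}, and $\lambda\le\eps au_0$ by \eqref{contra}. With the principal square root, define
\[
\Delta=\frac{\Gamma_1-\Gamma_0}2=\frac{B\gamma}2(1+O(\eps^2)),\qquad u=\frac{\eps a}\Delta=u_0(1+O(\eps^2)),\qquad v=\sqrt{1+u^2},
\]
and let $\bar h=-\Gamma_0+\Delta(v-1)$. Since $|\Delta(v-1)|\lesssim\eps au_0\lesssim\eps^2B\gamma$, we have $\im\bar h=\omega-B\gamma+O(\eps^2B\gamma)$. This continuous function of $\omega$ changes sign on the interval, so we can fix $\omega$ such that $\bar h$ is real. For this $\omega$,
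\begin{equation}\label{hbar}
|\bar h|+\alpha\mu\lesssim\eps au_0,\qquad\rho:=|v+u|=1+u_0(1+O(\eps)).
\end{equation}
Let $h_\pm=\bar h\pm\eps a$, $\xi_+=1$ and $\xi_-=v+u$. As $(v+u)(v-u)=1$,
\[
\Gamma_0\xi_\pm+\Delta(\xi_\pm-\xi_\mp)+h_\pm\xi_\pm=0.
\]
These two equations are \eqref{mode}, multiplied by $(wZ)^{-1}$, for $\xi=\varphi\otimes(\xi_+,\xi_-)^\top$ and $H=I_N\otimes\operatorname{diag}(h_+,h_-)$.

\emph{Step 4: local functions that sustain the wave.} Let $\psi:[0,\infty)\to\mathbb R$ interpolate linearly between
\[
\psi(0)=0,\qquad\psi(1)=h_+-\alpha\mu,\qquad\psi(\rho)=(\alpha\mu-h_-)\rho,
\]
and be constant beyond $\rho$. By \eqref{hbar}, $|\psi(1)|\lesssim\eps a$ and
\[
|\psi(\rho)-\psi(1)|=|\eps a(\rho-1)+(\alpha\mu-\bar h)(\rho+1)|\lesssim\eps a(\rho-1).
\]
So $\psi$ is $\frac a2$-Lipschitz for small $\eps$. Since $\psi(0)=0$, so is the map $x\mapsto\psi(|x|)x/|x|$, extended by $0$ at the origin. Give the agents of the first and second cycle, respectively, the functions
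\[
f_\pm(x)=\frac\mu2|x|^2\pm\frac1\alpha\int_0^{|x|}\psi(t)\,dt.
\]
They are $l$-smooth because $\mu\le l/2$, and $F(x)=\frac\mu2|x|^2$. The entries of $\x^k=(1+w)^k\xi$ have modulus $1$ on the first cycle and $\rho$ on the second, so $\alpha\nabla f(\x^k)=H\x^k$ for all $k$. But $|1+w|=1$, which contradicts Step~1. This proves \eqref{nec1}.

Finally, \eqref{nec1} implies $a^2\tau_0\lesssim\delta_0$ or $a^2\tau_0\lesssim\alpha\mu$, and either one gives $\alpha\mu\lesssim1/T_0$. If every $f_i$ equals $\frac\mu2|x|^2$ and $\x^0=\one$, then $\x^k=(1-\alpha\mu)^k\x^0$. This proves the claim on the rate. \hfill$\blacksquare$

\end{document}
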